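# Optimal agnostic learning of functions with bounded quadratic variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Long proved that the $[0,1]$-valued functions of total variation at most 1 are agnostically learnable under the absolute loss from $O\left(\frac1{\epsilon^2}\log\frac1\delta\right)$ examples. We prove the same bound for the much larger class of functions of *quadratic* variation at most 1. Among classes defined by restricting increments, bounded quadratic variation is also necessary for this bound. Uniform convergence cannot give the result: an algorithm whose hypotheses stay in the larger class needs $\Omega\left(\frac1{\epsilon^2}\log^2\frac1\epsilon\right)$ examples. More generally, we determine the optimal excess error to within a constant factor, at every noise level, for every class defined by restricting increments that contains a unit step. One algorithm, which has no parameters and performs $O(m\log^2m)$ operations on $m$ examples, attains all of these bounds.

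*Key words:* Statistical learning theory, agnostic learning, sample complexity, quadratic variation, improper learning.

## 1 Introduction

Total variation adds up the increments of a function, whereas quadratic variation adds up their squares. The class $\mathcal F_{\rm QV}$ of $[0,1]$-valued functions with quadratic variation at most 1 therefore contains the class $\mathcal F_{\rm BV}$ of those with total variation at most 1. It also contains functions whose total variation is infinite on every interval.

In the agnostic model, a learner receives $m$ independent examples from an arbitrary distribution. With probability $1-\delta$, its hypothesis must have expected absolute error within $\epsilon$ of the best in a given class. Long [8, Theorem 10] showed that $O\left(\frac1{\epsilon^2}\log\frac1\delta\right)$ examples suffice for $\mathcal F_{\rm BV}$, and that this is optimal. His algorithm minimizes the empirical error by linear programming.

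We show that $O\left(\frac1{\epsilon^2}\log\frac1\delta\right)$ examples suffice for $\mathcal F_{\rm QV}$, with nearly linear running time (Corollary 9 and Proposition 1). No weaker restriction on the increments permits this bound, apart from changing the constant 1 (Corollary 12).

The closest earlier result is due to Dudley [3], who proved that classes of bounded $p$-variation are uniform Donsker classes for $p<2$. This gives Long's bound for those classes, with a constant depending on $p$. At $p=2$, the best previous bound we know is $O\left(\frac1{\epsilon^2}\left(\log^2\frac1\epsilon+\log\frac1\delta\right)\right)$, obtained by chaining with the entropy estimates of Rudelson and Vershynin [10]. We show that the factor $\log^2\frac1\epsilon$ is unavoidable for hypotheses in $\mathcal F_{\rm QV}$ (Proposition 2). Sharper uniform convergence theorems, such as that of Alon, Hanneke, Moran and Waknine [2], therefore cannot remove it. Nor can our bound follow from the growth of the fat-shattering dimension alone, since another class with the same growth needs more examples (Section 5).

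Our main result, Theorem 8, also accounts for the error $L$ of the function $f$ with which the learner competes. The excess error is
$$O\left(\sqrt{\frac{H+L\ln(1/\delta)}m}+\frac{V+\ln(1/\delta)}m\right),$$
where $V$ and $H$ are the largest values of $\sum\Delta_i$ and $\sum\min\{\Delta_i^2,L\Delta_i\}$ over $m$ successive increments $\Delta_i$ of $f$. Theorem 11 is a matching lower bound. Already for $\mathcal F_{\rm BV}$, this improves Long's $O(\sqrt{\ln(1/\delta)/m})$ to $O(\sqrt{L\ln(1/\delta)/m}+\ln(1/\delta)/m)$.

For binary classes of finite VC-dimension, the optimal dependence on $L$ was found by Mathiasen, Qian and Zhivotovskiy [9]. Earlier, Hanneke, Larsen and Zhivotovskiy [4] had nearly attained it, and had shown that it can require hypotheses outside the class. These results could be applied to level sets of functions in $\mathcal F_{\rm BV}$, but typical level sets of a function in $\mathcal F_{\rm QV}$ may have infinitely many components.

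Our algorithm begins by running online gradient descent [14] along the sorted sample. Known online bounds in terms of squared increments at several scales, such as those of Jacobsen and Orabona [6], contain logarithmic factors. We avoid them by adding a correction computed from an independent sample. The decomposition over scales in Lemma 5 follows an idea of Young [13], and approximates functions by step functions in the spirit of truncated variation [7]. Unlike Long's algorithm, ours is randomized, and we make no attempt to obtain small constants.

## 2 Preliminaries

An example is an element of $\mathbf R\times[0,1]$. All functions are Borel. For a distribution $P$ on examples, let $\mathbf{er}(h)=\int|h(x)-y|\,dP(x,y)$. Write $z_+=\max\{z,0\}$, and let $\operatorname{sgn}(0)=0$. Constants hidden in asymptotic notation are absolute. Running times count real arithmetic operations, comparisons and random draws.

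The *increments* of $f:\mathbf R\to[0,1]$ along $x_0\le\dots\le x_m$ are the numbers $\Delta_i=|f(x_i)-f(x_{i-1})|$. Taking suprema over all such sequences, define, for $0\le L\le1$,
$$V_m(f)=\sup\sum_{i=1}^m\Delta_i,\qquad H_{m,L}(f)=\sup\sum_{i=1}^m\min\{\Delta_i^2,L\Delta_i\},\qquad Q_m(f)=H_{m,1}(f).$$
The total variation of $f$ is $\sup_mV_m(f)$, and its quadratic variation is $\sup_mQ_m(f)$. Likewise, the quadratic variation of a finite sequence is the largest sum of squared increments along a subsequence. Note that
$$H_{m,L}\le\min\{Q_m,LV_m\},\qquad V_m\le\sqrt{mQ_m}.\tag{1}$$
Our bounds are stated in terms of
$$\varepsilon(f,L,m,\delta)=\sqrt{\frac{H_{m,L}(f)+L\ln(1/\delta)}m}+\frac{V_m(f)+\ln(1/\delta)}m.$$

Our algorithms use the inputs $x$ only through comparisons. They break ties by attaching to each input an independent tag $\xi$, uniform on $(0,1)$. Let $F$ be the distribution function of $x$. Then $z=F(x-)+\xi\,(F(x)-F(x-))$ is uniform. Almost surely, $x=F^{-1}(z)$ and the tagged inputs have the same order as their values of $z$. Replacing $f$ by $f\circ F^{-1}$ preserves its error and does not increase $V_m$ or $H_{m,L}$. Finally, averaging a hypothesis over the tag does not increase its error. For the upper bounds we may thus assume that $x$ is uniform on $(0,1)$.

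A *Poisson sample* of rate $n$ consists of $N$ independent examples, where $N$ is Poisson with mean $n$. We sort it so that $x_1<\dots<x_N$, and put $x_0=0$, $x_{N+1}=1$ and $\mu=nP$. Its *cells* are $Z_i=(x_{i-1},x_i]\times[0,1]$, for $1\le i\le N+1$. A quantity indexed by $i$ is *predictable* if a fixed rule computes it from the first $i-1$ sorted examples.

For a fixed $[0,1]$-valued $\phi$, we have $\mathbf E\exp\sum_i\phi(x_i,y_i)=\exp\int(e^\phi-1)\,d\mu$. Hence, with probability at least $1-\delta$,
$$\sum_{i=1}^N\phi(x_i,y_i)\le2\int\phi\,d\mu+\ln\frac1\delta.\tag{2}$$
In particular, $N\le3n$ with probability at least $1-e^{-n}$.

## 3 Agnostic learning

We need three probabilistic facts. The first is a standard exponential martingale bound, and the second concerns majority votes. Both are proved in Appendix A.

**Lemma 1** *Let $\phi_i$ be predictable functions on examples with $|\phi_i|\le b$, and let $0<\eta\le1$. With probability at least $1-\delta$,*
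$$\sum_{i=1}^{N+1}\int_{Z_i}\phi_i\,d\mu\le\sum_{i=1}^N\left(\phi_i(x_i,y_i)+\frac\eta2|\phi_i(x_i,y_i)|\right)+\frac{2b}\eta\ln\frac1\delta.$$

**Lemma 2** *Let $N^+,N^-$ be independent Poisson variables with means $\alpha,\beta$. Let $\sigma=\operatorname{sgn}(N^+-N^-)$, $\Theta=\alpha-\beta$ and $\Lambda\ge\alpha+\beta$. For $0\le\rho\le1/4$ and $t\ge0$,*
$$\mathbf E(\Theta\sigma)\ge\rho|\Theta|-\rho^2(1+3\sqrt\Lambda),\qquad\mathbf E\,e^{t(\mathbf E(\Theta\sigma)-\Theta\sigma)}\le e^{8t^2\Lambda}.$$

The third follows from Hoeffding's relative entropy bound, because the binary relative entropy of $q$ and $p$ is at least $(\sqrt q-\sqrt p)^2$.

**Lemma 3 (see [5])** *If $\hat p$ is the average of $n$ independent $[0,1]$-valued variables with mean $p$, then $\Pr(|\sqrt{\hat p}-\sqrt p|>z)\le2e^{-nz^2}$ for $z>0$.*

We now describe a basic algorithm $A_\eta$, where $1/\eta$ is a positive integer. It uses two independent Poisson samples of rate $n$, and the constants
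$$w=6/7,\qquad\kappa=2000,\qquad K=10^4.$$
Note that $w^4\ge1/2$ and $\sum_{j\ge1}w^j=6$. Indices and cells always refer to the first sample.

The algorithm builds a walk that follows the labels, and then corrects it. Where many labels lie just above the walk, a competing function pays for being far above it. Where few do, the loss is nearly linear above the walk. A majority vote from the second sample, however noisy, is then no worse on average than a coin flip, so the learner can afford to give it a large weight.

*The walk.* Put $h_1=0$ and, for $i\le N$,
$$s_i=\operatorname{sgn}(y_i-h_i),\qquad h_{i+1}=h_i+\eta s_i.$$
Put $s_{N+1}=0$. Every $h_i$ lies in $[0,1]$.

*Runs.* A run $I$ is a set of consecutive indices together with a scale $\tau_I\in\{1,2,4,\dots\}$ and a depth $j_I\ge0$. Write
$$S_I=\sum_{l\in I}s_l,\qquad S_{I,i}=\sum_{l\in I,\ l<i}s_l.$$
Runs are grown from left to right. Each ends as soon as $|I|=\tau_I^2$, or $|S_I|=\tau_I$, or it includes $N+1$. There are two further rules.

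- The runs of depth 0, called *blocks*, partition $\{1,\dots,N+1\}$. For $i$ in a block $B$, put $\bar u_i=K\eta(\tau_B-1)$, and call $i\le N$ *near* if $0\le y_i-h_i\le\bar u_i$. The block also ends as soon as it contains at least $\tau_B/K$ near indices. It is *terminal* if it contains that many, or if $S_B=-\tau_B$. The first block, and each block following a terminal one, has scale 1. Every other block has twice the scale of its predecessor.
- Each run of scale at least 2 is partitioned into *children*, of half its scale and of depth one greater. A child also ends when its parent does.

Runs of scale 1 are singletons, and runs of equal depth are disjoint. The scales, depths and first indices of the runs containing $i$ are predictable.

A block $\{i\}$ of scale 1 with $s_i=0$ is *idle*. It is terminal unless $i=N+1$. Indices outside idle blocks are *busy*, and $M$ denotes their number. All sums over runs or blocks omit the idle blocks.

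*The correction.* The vote $\sigma_I$ of a run $I$ is the sign of the sum of $\operatorname{sgn}(y-h_i)$ over all $i\in I$ and all examples $(x,y)$ of the second sample in $Z_i$. Put $a_I=0$ for blocks and $a_I=12\eta\tau_Iw^{-3j_I}$ for other runs, and let
$$u_i=\sum_{I\ni i}\Big(\kappa\eta w^{j_I}(S_{I,i})_++a_I(1+\sigma_I)\Big).$$
Repeat the construction of runs and votes with the labels $1-y$ and the walk $1-h_i$, obtaining $u_i'$. Regard $h,u,u'$ as functions that take the values $h_i,u_i,u_i'$ on $(x_{i-1},x_i]$. Algorithm $A_\eta$ outputs $h+u-u'$, truncated to $[0,1]$.

For the analysis, fix a $[0,1]$-valued function $f$. Put $f_1=h_1$ and $f_{i+1}=f(x_i)$, and let $Q$ be the quadratic variation of $f_1,\dots,f_{N+1}$. Call $i\le N$ *pinned* if $y_i=f(x_i)\in\{0,1\}$, and let $N_*$ count the $i\le N$ that are not pinned. Define
$$\Gamma=\eta N_*+\frac{Q+1}\eta,\qquad T=\sum_Iw^{j_I}\tau_I^2,\qquad U=\sum_Iw^{j_I}(S_I)_+^2.$$
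The proofs use the starting point only through $h_1\in\{0,1\}$. They therefore apply equally to the reflected construction and $1-f$, with the same $\Gamma$.

**Lemma 4** *The following hold for all samples.*

*(a) Every block satisfies $\eta\tau_B\le4$, and every index satisfies $0\le u_i\le\bar u_i$.*

*(b) $\eta M\le10\Gamma$.*

*(c) $T\le70M+10U$.*

**Proof:** (a) Suppose a block $B$ of scale $\tau\ge\max\{4,1/\eta\}$ is neither terminal nor last. Each of its indices with $s_i\ge0$ is near, so there are fewer than $\tau/K$ of them. Since $S_B>-\tau$, there are fewer than $\tau+\tau/K$ others. Thus $|S_B|<\tau$ and $|B|<3\tau<\tau^2$, so no rule could have ended $B$. The scale is therefore doubled only when $\eta\tau\le2$, which proves the first claim.

A run $I$ of depth $j$ in a block $B$ has $\tau_I=2^{-j}\tau_B$, so
$$a_I\le12\eta\tau_Bw^j\le48w^j.\tag{3}$$
If $\tau_B=1$, then $u_i=0$. Otherwise $0\le u_i\le(2\kappa+144)\eta\tau_B\le\bar u_i$.

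(b) Let $N'$ be the number of nonzero signs $s_i$. A block of scale $\tau$ that is neither terminal nor last has at least $\tau$ indices. Its zero signs are near, so it has at least $\tau/2$ nonzero signs. The next block has at most $2\tau/K+1\le2\tau$ zero signs. This accounts for all busy indices with zero sign, so $M\le5N'$.

Cut $1,\dots,N$ into at most $Q+1$ stretches, in each of which all pinned indices have the same label. If that label is 0, only unpinned indices move the walk up, and the downward steps outnumber the upward steps by at most $1/\eta$. Label 1 is symmetric. Hence $N'\le2N_*+(Q+1)/\eta$.

(c) Let $T_j$ and $U_j$ be the sums of $\tau_I^2$ and of $(S_I)_+^2$ over runs of depth $j$. Call a run *full* if $|I|=\tau_I^2$ or $S_I=\tau_I$. Full runs contribute at most $M+U_j$ to $T_j$. Each block has scale 1 or follows a full block of half its scale, so $T_0\le5(M+U_0)$.

Consider a run of scale $2\tau$. Among its children other than the last, suppose $p$ are full. Each of the remaining $q$ has sum $-\tau$. The parent had not ended before its last child, so $(p-q)\tau>-2\tau$. It thus has at most $2p+2$ children, which gives
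$$T_j\le T_{j-1}/2+2(M+U_j)\qquad(j\ge1).$$
Multiplying by $w^j$ and summing yields $T\le T/2+35M+5U$. $\square$

The next lemma is the main step. It compares the walk with $\max\{h,f\}$ on the first sample, leaving a remainder that the votes will cancel. We use the functions
$$D(z,v)=|z-v|-|z|+v\operatorname{sgn}(z)\quad(v\ge0),\qquad\Psi(z)=z_+^2/2,$$
which satisfy
$$(v-z)_+\mathbf 1[z\ge0]\le D(z,v)\le2v\,\mathbf 1[0\le z\le v]\tag{4}$$
and
$$\Psi(z+s)\le\Psi(z)+sz_++s^2/2.\tag{5}$$

**Lemma 5** *There are numbers $e_I$, each determined by $f$ and the examples preceding $I$, such that $|e_I|\le w^{2j_I}a_I/4$ and*
$$R:=\sum_{i=1}^N\big(|y_i-h_i|-|y_i-\max\{h_i,f(x_i)\}|\big)\le\sum_Ie_IS_I+12\eta T+O(\Gamma).$$

**Proof:** Put $v_i=(f_i-h_i)_+$. Put $D_i=D(y_i-h_i,v_i)$ for $i\le N$, and $D_{N+1}=0$. For a set $J$ of consecutive indices, let $f_J,h_J,v_J$ be the values at its first index, and let $Q(J)$ be the quadratic variation of $(f_i)_{i\in J}$. Over disjoint sets, the $Q(J)$ sum to at most $Q$.

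At most $2N_*$ of the increments $\Delta=|f_{i+1}-f_i|$ have an endpoint outside $\{0,1\}$. These satisfy $\Delta\le\eta+\Delta^2/\eta$, and the others satisfy $\Delta=\Delta^2$. Replacing $f(x_i)$ by $f_i$ therefore gives
$$R\le\sum_i(s_iv_i-D_i)+2\Gamma.\tag{6}$$
The runs containing $i$ form a chain from a block down to $\{i\}$. Hence
$$\sum_is_iv_i=\sum_BS_Bv_B+\sum_J\ \sum_{I\text{ child of }J}S_I(v_I-v_J).\tag{7}$$

*Within blocks.* Put $e_B=0$ for blocks. Let $I_1,\dots,I_p$ be the children of $J$, with scale $\tau$ and depth $j$, and put $\gamma=\eta\tau w^{-j}$. Let $g_1=f_J$. For $l\ge2$, let $g_l=f_{I_l}$ if $|f_{I_l}-g_{l-1}|>\gamma$, and $g_l=g_{l-1}$ otherwise. Write $v_{I_l}-v_J=e_{I_l}+z_l$, where
$$e_{I_l}=v_{I_l}-(g_l-h_J)_+,\qquad z_l=(g_l-h_J)_+-v_J.$$
Then $e_{I_l}$ depends only on earlier examples, and
$$|e_{I_l}|\le\gamma+2\eta\tau\le3\gamma=w^{2j}a_{I_l}/4.$$
Also $z_1=0$, and $|S_{I_l}+\dots+S_{I_p}|\le4\tau$ for every $l$. Summation by parts gives
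$$\sum_lS_{I_l}z_l\le4\tau\sum_{l\ge2}|g_l-g_{l-1}|\le\frac{4\tau Q(J)}\gamma=\frac{4w^jQ(J)}\eta.$$
The double sum in (7) is thus at most $\sum_Ie_IS_I+24Q/\eta$.

*Within epochs.* Group the blocks that are not idle into *epochs*, starting a new epoch at each block of scale 1. An epoch $E$ consists of consecutive blocks with scales $1,2,\dots,\tau_E$. Its final block is terminal, except possibly in the last epoch. Let $S_E$ be its sum of signs. We have $\sum_{B\subseteq E}|S_B|\le2\tau_E$ and, for $i\in E$,
$$|v_i-v_E|\le\omega_E:=\sqrt{Q(E)}+2\eta\tau_E.$$
Consequently $\sum_{B\subseteq E}S_Bv_B\le S_Ev_E+2\tau_E\omega_E$.

Put $c=1/(2K)$. We claim that every epoch but the last satisfies
$$\sum_{i\in E}D_i\ge c(S_E)_+v_E-\tau_E\omega_E-\eta\tau_E^2.\tag{8}$$
This is clear if $S_E\le0$. If $S_E>0$, the final block cannot have sum $-\tau_E$, since the earlier blocks sum to less than $\tau_E$. It therefore has at least $\tau_E/K$ near indices. By (4), each of them has $D_i\ge(v_E-\omega_E-K\eta\tau_E)_+$, and (8) follows from $S_E\le2\tau_E$.

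For the last epoch, (8) holds with $1/\eta$ subtracted on the right, because $c(S_E)_+v_E\le\tau_E\le\eta\tau_E^2+1/\eta$. Since $3\tau_E\omega_E+\eta\tau_E^2\le Q(E)/\eta+10\eta\tau_E^2$ and $\sum_E\tau_E^2\le T$, we obtain
$$\sum_BS_Bv_B-\sum_iD_i\le\sum_E\big(S_E-c(S_E)_+\big)v_E+\frac{Q+1}\eta+10\eta T.\tag{9}$$

*Across epochs.* Define numbers $g_E$ as follows. In the first epoch, $g_E=f_E$. In a later one, keep the previous value if it lies in $[f_E-cv_E,f_E]$, and otherwise reset it to $f_E$. In all cases
$$(1-c)v_E\le(g_E-h_E)_+\le v_E.$$
Together with (5), this gives
$$\eta\big(S_E-c(S_E)_+\big)v_E\le\eta S_E(g_E-h_E)_+\le\Psi(g_E-h_E)-\Psi(g_E-h_E-\eta S_E)+2\eta^2\tau_E^2.$$
The next epoch starts with the walk at $h_E+\eta S_E$. So the $\Psi$ terms telescope except at resets, and the first is at most $1/2$.

A downward reset does not increase $\Psi$. An upward reset, from a value $g<f_E-cv_E$, increases it by at most $v_E^2/2\le2K^2(f_E-g)^2$. The successive reset values form a subsequence of $(f_i)$, so these increases total at most $2K^2Q$. The sum over $E$ in (9) is therefore at most $(1+2K^2Q)/\eta+2\eta T$. Combining this with (6), (7) and (9) proves the lemma. $\square$

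**Lemma 6** *There is an absolute constant $C$ such that, for every $0<\delta<1$, with probability at least $1-6\delta$ the output $\hat h$ of $A_\eta$ satisfies*
$$n\big(\mathbf{er}(\hat h)-\mathbf{er}(f)\big)\le C\left(\Gamma+\frac1\eta\ln\frac1\delta\right).$$

**Proof:** Put $\ell=\ln(1/\delta)$. By convexity, since $u,u'\ge0$,
$$\mathbf{er}(h+u-u')+\mathbf{er}(h)\le\mathbf{er}(h+u)+\mathbf{er}(h-u').$$
Also $\mathbf{er}(h)+\mathbf{er}(f)=\mathbf{er}(\max\{h,f\})+\mathbf{er}(\min\{h,f\})$, and truncation does not increase error. By reflection, it suffices to show that
$$X:=n\big(\mathbf{er}(h+u)-\mathbf{er}(\max\{h,f\})\big)\le O(\Gamma+\ell/\eta)$$
with probability at least $1-3\delta$.

Define the predictable quantities
$$b_i=\sum_{I\ni i}\big(\kappa\eta w^{j_I}(S_{I,i})_++a_I+e_I\big)$$
and
$$\phi_i(x,y)=|y-h_i|-|y-\max\{h_i,f(x)\}|+2\bar u_i\mathbf 1[0\le y-h_i\le\bar u_i]-b_i\operatorname{sgn}(y-h_i).$$
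Let $\Theta_I=\sum_{i\in I}\int_{Z_i}\operatorname{sgn}(y-h_i)\,d\mu$ and $\Lambda_I=\sum_{i\in I}\mu(Z_i)$. By (4) and Lemma 4(a),
$$X\le\sum_i\int_{Z_i}\phi_i\,d\mu+\sum_I(e_I-a_I\sigma_I)\Theta_I.\tag{10}$$

*The first sum.* By Lemma 4(a) and (3), the $\phi_i$ are bounded by an absolute constant. Moreover $\phi_i(x_i,y_i)=0$ when $i$ is both idle and pinned. Lemmas 1 and 4(b) show that, with probability at least $1-\delta$, the first sum in (10) exceeds
$$\sum_{i\le N}\phi_i(x_i,y_i)=R-\sum_Ie_IS_I+2\sum_{i\text{ near}}\bar u_i-\sum_Ia_IS_I-\kappa\eta\sum_Iw^{j_I}\sum_{i\in I}(S_{I,i})_+s_i$$
by at most $O(\Gamma+\ell/\eta)$. Lemma 5 bounds the first two terms on the right. We bound the other three as follows.

- The near indices of a block of scale $\tau$ contribute at most $2K\eta\tau(\tau/K+1)\le3\eta\tau^2+K^2\eta$. Idle blocks contribute nothing. The total is at most $3\eta T+K^2\eta M$.
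- The runs of a given depth in a block $B$ have equal $a_I$, and their sums add up to $S_B$. By (3), $|\sum_Ia_IS_I|\le72\eta T$.
- By (5), $\sum_{i\in I}(S_{I,i})_+s_i\ge((S_I)_+^2-|I|)/2$. The last term, with its sign, is thus at most $-\kappa\eta(U-7M)/2$.

So the first sum in (10) is at most $87\eta T-1000\eta U+O(\Gamma+\ell/\eta)$.

*The second sum.* Only runs of positive depth contribute. Let $\Lambda$ be the total $\mu$-measure of the cells in blocks of scale at least 2. Lemma 1, applied to the predictable indicator of these cells with parameter 1, gives $\Lambda\le\frac32M+2\ell$ with probability at least $1-\delta$.

Condition on the first sample. For a run of depth $j\ge1$, Lemma 2 with $\rho=w^{2j}/4$ gives
$$\mathbf E\big((e_I-a_I\sigma_I)\Theta_I\big)\le\tfrac34\eta w^j\tau_I(1+3\sqrt{\Lambda_I})\le2\eta w^j(\tau_I^2+\Lambda_I).$$
The conditional mean of the second sum is thus at most $2\eta T+12\eta\Lambda$.

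Votes of equal depth use disjoint cells, so they are independent. By Lemma 2 and (3), the terms of depth $j$ exceed their mean by more than $48w^j\sqrt{32\Lambda(\ell+j)}$ with probability at most $\delta e^{-j}$. These deviations sum to
$$O\big(\sqrt{\Lambda(\ell+1)}\big)=O\big(\eta\Lambda+(\ell+1)/\eta\big).$$

Altogether, with probability at least $1-3\delta$,
$$X\le89\eta T-1000\eta U+O(\Gamma+\ell/\eta).$$
By Lemma 4(c) and (b), $89\eta T-1000\eta U\le6230\,\eta M=O(\Gamma)$. $\square$

To make the bound depend on the error of $f$, we cut the range into $r$ strips. For $1\le k\le r$, let $\pi_k(y)=\min\{1,(ry-k+1)_+\}$. Then
$$y=\frac1r\sum_k\pi_k(y),\qquad|y-y'|=\frac1r\sum_k|\pi_k(y)-\pi_k(y')|.\tag{11}$$
Algorithm $A_{r,\eta}$ runs $A_\eta$ with the labels $\pi_k(y)$ for each $k$, always on the same two samples, and averages the $r$ hypotheses. Its *load* $W$ is the total number of busy indices, over all strips and both reflections.

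**Lemma 7** *Let $L=\mathbf{er}(f)$ and $1\le\ell=\ln(1/\delta)\le n$. With probability at least $1-9\delta$, the output $\hat h$ and the load of $A_{r,\eta}$ satisfy*
$$\max\left\{n(\mathbf{er}(\hat h)-L),\ \frac{\eta W}r\right\}=O\left(\eta n\Big(L+\frac1r\Big)+\frac{rH_{3n,1/r}(f)+\ell}\eta\right).$$

**Proof:** In strip $k$, compete with $\pi_k\circ f$, and write $\Gamma_k$, $N_{*,k}$ and $Q^{(k)}$ for the corresponding quantities. By Lemma 6, $n$ times the excess error in that strip is at most $C(\Gamma_k+Y_k/\eta)$, where $Y_k\ge0$ and $\Pr(Y_k>z)\le6e^{-z}$. Thus $\mathbf Ee^{Y_k/2}\le7$. By Jensen's inequality the same holds for the average of the $Y_k$, which is therefore at most $2\ell$ with probability at least $1-7\delta$. In view of (11) and Lemma 4(b), it remains to bound the average of the $\Gamma_k$.

By (2), with probability at least $1-2\delta$ we have $N\le3n$ and $\sum_i|y_i-f(x_i)|\le2nL+\ell$. Put $t=1/r$ and $H=H_{3n,t}(f)$. An interval of length $a$ meets at most $ra+2$ of the open strips $((k-1)t,kt)$. Index $i$ is pinned in every strip that misses the closed interval between $y_i$ and $f(x_i)$. Hence
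$$\frac1r\sum_kN_{*,k}\le2nL+\ell+\frac{6n}r.\tag{12}$$

Next, cut $f(x_1),\dots,f(x_N)$ into pieces. Start a new piece at the first term that differs by more than $t$ from the first term of the current piece. On each piece, at most four of the $\pi_k$ are nonconstant, and each is $r$-Lipschitz. Increments $\Delta$ of $f$ inside a piece satisfy $\Delta^2\le2\min\{\Delta^2,t\Delta\}$. So increments inside pieces contribute at most $8r^2H$ to $\sum_kQ^{(k)}$.

A nonzero increment of $\pi_k\circ f$ between different pieces contributes at most 1. Charge it to a pair of adjacent pieces whose common boundary it crosses and on whose union $\pi_k$ is nonconstant. For each $k$, a pair is charged at most once. If the first terms of the two pieces differ by $\Delta>t$, the number of strips that can charge the pair is at most
$$r\Delta+4\le5r\Delta=5r^2\min\{\Delta^2,t\Delta\}.$$
These increments therefore contribute at most $5r^2H$. The initial term $f_1$ adds at most 1 per strip. Thus $\frac1r\sum_kQ^{(k)}\le1+13rH$, which with (12) proves the lemma. $\square$

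The final algorithm $A^*$ chooses $r$ and $\eta$ from its $m$ examples. Let $n=\lfloor m/10\rfloor$, and let $C_0$ be a sufficiently large absolute constant.

1. Form three independent Poisson samples of rate $n$ and a validation sample of size $n$. If $n=0$, or if a Poisson size exceeds $3n$, output 0.
2. On the first Poisson sample, put $y_0=0$ and let $h^{(0)}$ equal $y_{i-1}$ on $(x_{i-1},x_i]$. Put $\hat t=\frac1n\left(1+\sum_{i\le N}|y_i-y_{i-1}|\right)$ and $r=\lceil1/\hat t\rceil$.
3. For $k=1,\dots,\lceil\log_2n\rceil$, put $\eta_k=1/\lceil\sqrt{n/(r2^k)}\rceil$, and let $h^{(k)}$ be the output of $A_{r,\eta_k}$ on the other two Poisson samples. If its load exceeds $C_0n$, abandon that computation and put $h^{(k)}=h^{(0)}$.
4. Output an $h^{(k)}$, $k\ge0$, that minimizes $\sqrt{\hat p_k}+\sqrt{k/n}$, where $\hat p_k$ is its average loss on the validation sample.

**Theorem 8** *There is an absolute constant $C$ with the following property. For every distribution $P$, every $f:\mathbf R\to[0,1]$, every $L\in[\mathbf{er}(f),1]$ and every $0<\delta\le1/2$, with probability at least $1-\delta$ the output $h$ of $A^*$ on $m$ examples satisfies*
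$$\mathbf{er}(h)\le\mathbf{er}(f)+C\left(\sqrt{\frac{H_{m,L}(f)+L\ln(1/\delta)}m}+\frac{V_m(f)+\ln(1/\delta)}m\right).$$

**Proof:** The bound is nondecreasing in $L$, so take $L=\mathbf{er}(f)$. Write $\varepsilon=\varepsilon(f,L,m,\delta)$ and $\ell=\ln(1/\delta)$. By rescaling $\delta$, it suffices to obtain failure probability $O(\delta)$ when $\ell\ge2$. The bound is trivial if $\ell>n$, so assume $\ell\le n$. Step 1 then fails with probability at most $3\delta$, and we may analyze unrestricted Poisson samples.

Put $t=1/r$ and $\lambda=(V_m(f)+\ell)/n=O(\varepsilon)$. Note that $\min\{\hat t,1\}/2\le t\le\hat t$. Lemma 1, with $\phi_i=|y-y_{i-1}|$ and parameter 1, gives $\mathbf{er}(h^{(0)})\le\frac32\hat t+2\ell/n$. The triangle inequality and (2) give $n\hat t\le2+V_m(f)+4nL+2\ell$. Thus, with probability $1-O(\delta)$,
$$\mathbf{er}(h^{(0)})\le3t+2\lambda,\qquad t\le4L+3\lambda.$$

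We claim that, with probability $1-O(\delta)$, some $k\ge0$ satisfies
$$\mathbf{er}(h^{(k)})\le L+O(\varepsilon),\qquad\sqrt{Lz}+z=O(\varepsilon),\quad\text{where }z=\frac{k+\ell}n.\tag{13}$$
If $L\le\lambda$ or $t\le L/3$, then $k=0$ works.

Otherwise $\lambda<L$ and $L/3<t<7L$. Put $d=H_{m,L}(f)/L+\ell$ and $k=\lceil\log_2d\rceil$. By (1), $2\le d\le n\lambda<nL$. So $k$ is among the values tried, and $\eta_k=\Theta(\sqrt{d/(nL)})$. Also
$$rH_{m,t}(f)\le\max\{1/t,1/L\}\,H_{m,L}(f)\le3d.$$
Apply Lemma 7 conditionally on the first Poisson sample. Its bound is $O(\sqrt{nLd})$. The load is then $O(r\sqrt{nLd}/\eta_k)=O(n)$, so the computation is not abandoned if $C_0$ is large enough. The excess error is $O(\sqrt{Ld/n})=O(\varepsilon)$. Since $z\le2d/n\le2\lambda$, (13) follows.

By Lemma 3, with probability $1-O(\delta)$ every candidate $k'$ has
$$\left|\sqrt{\hat p_{k'}}-\sqrt{\mathbf{er}(h^{(k')})}\right|\le\sqrt{k'/n}+\sqrt{\ell/n}.$$
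The rule in Step 4 then gives $\sqrt{\mathbf{er}(h)}\le\sqrt{\mathbf{er}(h^{(k)})}+4\sqrt z$. Squaring and applying (13) finishes the proof. $\square$

Taking $L=1$ and using (1), we obtain the promised strengthening of Long's theorem.

**Corollary 9** *The $[0,1]$-valued functions of quadratic variation at most $q$ are agnostically learnable by $A^*$ from $O\left(\frac1{\epsilon^2}\left(q+\log\frac1\delta\right)\right)$ examples. In particular, $O\left(\frac1{\epsilon^2}\log\frac1\delta\right)$ examples suffice for $\mathcal F_{\rm QV}$.*

It remains to implement the algorithm without visiting every strip at every index.

**Proposition 1** *Algorithm $A^*$ can be implemented with $O(m\log^2m)$ operations. Its output is a step function with $O(m)$ pieces.*

**Proof:** Fix a candidate and a reflection, and process the indices from left to right. At the first and last indices, visit all $r\le n$ strips. For $2\le i\le N$, a strip $k$ that is idle at $i-1$ is busy at $i$ exactly when $\pi_k(y_i)\ne\pi_k(y_{i-1})$. The strips whose labels differ form a consecutive range. We visit this range and the strips that were busy at $i-1$. Every strip visited is busy at $i-1$ or at $i$, so the limit on the load allows $O(n)$ visits.

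By Lemma 4(a), an index lies in $O(\log n)$ runs. Once the voting sample is sorted by cell and label, the contribution of a cell to the votes of a strip is found by binary search. A strip that is idle at $i\le N$ in both reflections predicts $\pi_k(y_i)$ there, so by (11) the average can be computed from the busy strips alone.

Each of the $O(\log n)$ candidates thus costs $O(n\log n)$ operations, including validation. Averaging over tags takes linear time and adds at most $O(m)$ pieces. $\square$

## 4 The prediction and PAC models

In these models the labels are $y=f(x)$. Setting $L=0$ in Theorem 8, and integrating its tail bound, gives the following.

**Corollary 10** *If $y=f(x)$ almost surely, the hypothesis of $A^*$ has error $O\left(\frac{V_m(f)+\ln(1/\delta)}m\right)$ with probability at least $1-\delta$, for every $\delta\le1/2$. Its expected error is $O\left(\frac{V_m(f)+1}m\right)$.*

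For $\mathcal F_{\rm BV}$ these are the orders of Long's prediction and PAC bounds [8], although his leading constant for prediction is much better. The noise-free rates are not new: they also follow from the leave-one-out error of the nearest-neighbor rule and the conversion in [1]. The corollary shows that one algorithm serves for all three models.

## 5 Lower bounds

An *increment list* of $f$ consists of its increments along a finite increasing sequence, sorted in decreasing order and padded with zeros. Call $\mathcal F$ a *variation class* if it contains each $[0,1]$-valued function all of whose increment lists are dominated, term by term, by increment lists of members of $\mathcal F$. For example, the condition $\sup\sum_i\Phi(\Delta_i)\le1$ defines a variation class for any nondecreasing $\Phi$ with $\Phi(0)=0$. The *unit step* is the function $\mathbf 1[x\ge1]$.

The next theorem shows that Theorem 8 is optimal for these classes. Its proof uses the testing methods of Le Cam and Assouad (see [12]), in the manner of Simon's lower bounds [11].

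**Theorem 11** *There is an absolute constant $c>0$ with the following property. Let $\mathcal F$ be a variation class containing the unit step, and let $m\ge1$, $0\le L\le1$ and $0<\delta\le1/64$. For every algorithm, possibly randomized, there are $P$ and $f\in\mathcal F$ with $\mathbf{er}(f)\le L$ such that, with probability greater than $\delta$, its hypothesis from $m$ examples satisfies*
$$\mathbf{er}(h)-\mathbf{er}(f)\ge c\min\Big\{1,\ \sup_{g\in\mathcal F}\varepsilon(g,L,m,\delta)\Big\}.$$

**Proof:** Choose heights $\gamma_i$, masses $p_i$ and biases $\beta_i$ in $[0,1]$, for $1\le i\le k$. For $\omega\in\{0,1\}^k$, let $P_\omega$ give the input $i$ mass $p_i$. Its label is $\omega_i\gamma_i$ with probability $(1+\beta_i)/2$, and $(1-\omega_i)\gamma_i$ otherwise. The remaining mass is on the example $(0,0)$.

If $f_\omega(0)=0$ and $f_\omega(i)=\omega_i\gamma_i$, then $\mathbf{er}(f_\omega)=\sum_ip_i\gamma_i(1-\beta_i)/2$, and every $[0,1]$-valued $h$ has
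$$\mathbf{er}(h)-\mathbf{er}(f_\omega)\ge X:=\sum_ip_i\beta_i\,|\min\{h(i),\gamma_i\}-\omega_i\gamma_i|.$$
If $\omega$ and $\omega'$ differ only at $i$, then $\sum\sqrt{P_\omega P_{\omega'}}\ge1-p_i\beta_i^2$. Le Cam's inequality gives
$$\sum\min\{P_\omega^m,P_{\omega'}^m\}\ge\tfrac12(1-p_i\beta_i^2)^{2m}.\tag{14}$$

First take $k=1$ and $\gamma_1=1$, with $f_\omega$ equal to zero or to the unit step. Put
$$\ell=\ln\frac1\delta,\qquad a=\min\left\{\frac\ell{8m},\frac12\right\},\qquad p_1=\max\{L,a\},\qquad\beta_1=\sqrt{a/p_1}.$$
Then $\mathbf{er}(f_\omega)\le L$. By (14), for one value of $\omega$ we have $X\ge\sqrt{p_1a}/2$ with probability at least $\sqrt\delta/4>\delta$. This gives a lower bound of order
$$\min\{1,\sqrt{L\ell/m}+\ell/m\}.\tag{15}$$

Next, take $m$ successive increments of some $g\in\mathcal F$, sorted as $\Delta_1\ge\dots\ge\Delta_m$. Put $k=\lfloor m/2\rfloor$ and $\gamma_i=\Delta_{2i}$, and let $f_\omega$ vanish off $\{1,\dots,k\}$. Each point is an endpoint of at most two nonzero increments. So every increment list of $f_\omega$ is dominated by $(\Delta_2,\Delta_2,\Delta_4,\Delta_4,\dots)$, and $f_\omega\in\mathcal F$.

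Put $H=\sum_i\min\{\gamma_i^2,L\gamma_i\}$ and
$$q_i=\max\left\{\frac{\min\{\gamma_i,L\}^2}H,\frac1m\right\},\qquad p_i=\frac{q_i}2,\qquad\beta_i=\frac1{\sqrt{mq_i}},$$
reading $0/0$ as 0. Then $\sum_ip_i\le3/4$. Indices with $q_i=1/m$ are noise-free, so
$$\mathbf{er}(f_\omega)\le\sum_i\gamma_i\min\{\gamma_i,L\}^2/H\le L.$$
We always have $X\le X_0$, where
$$X_0=\sum_ip_i\beta_i\gamma_i\ge\frac12\max\left\{\sqrt{\frac Hm},\ \frac1m\sum_i\gamma_i\right\}.$$
The right side of (14) is now at least $1/8$, so $\mathbf EX\ge X_0/16$ when $\omega$ is uniform. Hence, for some $\omega$, we have $X\ge X_0/32$ with probability at least $1/32$.

Finally, $\sum_i\Delta_i\le1+2\sum_i\gamma_i$ and $\sum_i\min\{\Delta_i^2,L\Delta_i\}\le L+2H$. Choose $g$ and its increments to nearly maximize either of these sums, and take the best of the two resulting bounds and (15). This proves the theorem. $\square$

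For example, fix $\delta=1/64$ and consider the functions with $\sup\sum_i\Delta_i^p\le1$. Theorems 8 and 11 show that the optimal excess error at noise level $L$ is $\Theta(L^{1-p/2}m^{-1/2}+m^{-1/p})$ for $1\le p<2$, and $\Theta(m^{-1/p})$ for $p\ge2$. They also identify exactly when Long's bound holds.

**Corollary 12** *A variation class containing the unit step is agnostically learnable from $O\left(\frac1{\epsilon^2}\log\frac1\delta\right)$ examples, with a constant depending on the class, if and only if its members have uniformly bounded quadratic variation.*

**Proof:** Corollary 9 gives sufficiency. For necessity, apply Theorem 11 with $L=1$, $\delta=1/64$ and $m$ of order $1/\epsilon^2$. For $\epsilon<c$ it gives $\sup_{g\in\mathcal F}Q_m(g)\le m\epsilon^2/c^2$, which stays bounded as $\epsilon\to0$. $\square$

Consider the variation class $\mathcal G\supseteq\mathcal F_{\rm QV}$ in which the $i$th largest increment must be at most $i^{-1/2}$. It contains the function with spikes of heights $(2i)^{-1/2}$, $i\ge1$, so $\sup_{g\in\mathcal G}Q_m(g)=\Theta(\log m)$. At $\delta=1/64$, its sample complexity is therefore $\Theta\left(\frac1{\epsilon^2}\log\frac1\epsilon\right)$.

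Yet both $\mathcal G$ and $\mathcal F_{\rm QV}$ have fat-shattering dimension $\Theta(\gamma^{-2})$ at small scales $\gamma$. Spikes of height $2\gamma$ give the lower bound. For the upper bound, if $d$ points are shattered with margin $\gamma$, one of the two alternating patterns requires at least $(d-1)/2$ increments of size at least $2\gamma$. So the growth of this dimension does not determine whether Long's bound holds.

Finally, we show that Corollary 9 requires hypotheses outside the class.

**Proposition 2** *There is a $c>0$ such that, for all large $m$ and every algorithm whose hypotheses lie in $\mathcal F_{\rm QV}$, some distribution makes*
$$\mathbf{er}(h)-\inf_{f\in\mathcal F_{\rm QV}}\mathbf{er}(f)\ge\frac{c\ln m}{\sqrt m}$$
*with probability at least $c$.*

**Proof:** For points $z_1<\dots<z_k$ and independent uniform signs $\omega_i$, let
$$G=\sup_{f\in\mathcal F_{\rm QV}}\sum_i\omega_i\big(f(z_i)-\tfrac12\big).$$
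Halve the index set repeatedly, and expand $f(z_i)$ through the first points of the intervals containing $i$. At each level, the nonzero coefficients are increments of $f$ over nonoverlapping intervals. By the Cauchy–Schwarz inequality, that level contributes at most $\big(\sum_I(\sum_{i\in I}\omega_i)^2\big)^{1/2}$, whose $L_2$ norm is $\sqrt k$. Thus
$$(\mathbf EG^2)^{1/2}\le(1+\lceil\log_2k\rceil)\sqrt k.\tag{16}$$

Now let $k=2^J$ and $z_i=i/k$. For a dyadic interval $I\subseteq[0,1]$, let $\chi_I$ be the tent of height 1 on $I$. Consider
$$f=\frac12+c_1\sum_{j=0}^{J-1}2^{-j/2}\sum_{|I|=2^{-j}}\pm\chi_I.$$
Over a distance $a$, level $j$ changes by at most $2^{-j/2}\min\{2,2^{j+1}a\}$, and these bounds sum to $O(\sqrt a)$. For a small absolute $c_1$, every such $f$ is therefore $[0,1]$-valued, satisfies $|f(x)-f(x')|^2\le|x-x'|$, and is constant outside $[0,1]$. So it lies in $\mathcal F_{\rm QV}$.

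Give each tent the sign of $\sum_i\omega_i\chi_I(z_i)$. By Khintchine's inequality, the absolute value of this sum has mean $\Omega(\sqrt{k|I|})$. Each level thus contributes $\Omega(\sqrt k)$, and $\mathbf EG=\Omega(\sqrt k\log k)$.

Let $P_\omega$ be uniform on the examples $(z_i,(1+\omega_i)/2)$. The excess error of $h\in\mathcal F_{\rm QV}$ is
$$X=\frac1k\Big(G-\sum_i\omega_i\big(h(z_i)-\tfrac12\big)\Big).$$
It lies in $[0,2G/k]$, because $1-h\in\mathcal F_{\rm QV}$ too.

Condition on the sampled inputs. The unseen points contribute mean zero to the sum. By (16), the at most $m$ seen points contribute at most $O(\sqrt m\log m)$ in expectation. Take $k$ to be the least power of two above a sufficiently large constant multiple of $m$. Then $\mathbf EX=\Omega(\log m/\sqrt m)$, while (16) gives $\mathbf EX^2=O(\log^2m/m)$. The Paley–Zygmund inequality proves the claim for random $\omega$, and hence for some fixed $\omega$. $\square$

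## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1:** Put $\psi_i=\eta\phi_i/(2b)$, so that $|\psi_i|\le\eta/2$. For $i\le N$, let
$$W_i=(1-\psi_i(x_i,y_i))\exp\int_{Z_i}\psi_i\,d\mu.$$
Define $W_{N+1}$ by the exponential factor alone, and put $W_i=1$ for larger $i$.

Given the first $i-1$ examples, the next one has law $e^{-\mu((x_{i-1},x]\times[0,1])}\,d\mu(x,y)$ on $x>x_{i-1}$. It is absent with probability $e^{-\mu((x_{i-1},1]\times[0,1])}$. Multiplying by $W_i$ gives the same formulas with $(1-\psi_i)\mu$ in place of $\mu$, which again define a probability distribution. So $W_i$ has conditional mean 1, and Fatou's lemma gives $\mathbf E\prod_iW_i\le1$.

By Markov's inequality, $\sum_i\ln W_i\le\ln(1/\delta)$ with probability at least $1-\delta$. Now use $\ln(1-\psi)\ge-\psi-\psi^2\ge-\psi-\eta|\psi|/2$, and multiply by $2b/\eta$. $\square$

**Proof of Lemma 2:** We may assume $\Theta>0$ and $\Lambda=\alpha+\beta$. Write $N^+-N^-=Y-Y'+G$, where $Y,Y',G$ are independent Poisson variables with means $\beta,\beta,\Theta$.

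Fix an integer $k\ge1$. By symmetry, $\mathbf E\operatorname{sgn}(Y-Y'+k)\ge\Pr(|Y-Y'|<k)$. By Chebyshev's inequality, a union of at most $4\sqrt\beta/k+1$ disjoint half-open intervals of length $k$ contains $Y$ with probability at least $3/4$. By the Cauchy–Schwarz inequality, $Y$ and $Y'$ fall in the same one with probability at least
$$\frac9{16}\cdot\frac k{k+4\sqrt\beta}\ge\frac k{2(k+3\sqrt\Lambda)}.$$
Put $b=1+3\sqrt\Lambda$. The identity $\mathbf E(G\varphi(G))=\Theta\,\mathbf E\varphi(G+1)$ and Jensen's inequality give
$$\mathbf E(\Theta\sigma)\ge\frac{\Theta^2}{2(\Theta+b)}.$$
If $\Theta\ge b$, this is at least $\Theta/4\ge\rho\Theta$. Otherwise it is at least $\Theta^2/(4b)\ge\rho\Theta-\rho^2b$. This proves the first inequality.

For the second, let $X=\Theta(1-\sigma)\in[0,2\Theta]$. Chernoff's method gives
$$\Pr(X\ne0)=\Pr(N^+\le N^-)\le e^{-(\sqrt\alpha-\sqrt\beta)^2}\le e^{-\Theta^2/(2\Lambda)}.$$
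Since $2t\Theta\le\Theta^2/(4\Lambda)+4t^2\Lambda$ and $\Theta^2e^{-\Theta^2/(4\Lambda)}\le2\Lambda$,
$$\mathbf Ee^{tX}\le1+t\,\mathbf EX+2t^2\Theta^2e^{2t\Theta-\Theta^2/(2\Lambda)}\le1+t\,\mathbf EX+4t^2\Lambda e^{4t^2\Lambda}\le e^{t\mathbf EX+8t^2\Lambda}.$$
As $X-\mathbf EX=\mathbf E(\Theta\sigma)-\Theta\sigma$, the lemma follows. $\square$
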